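# Growth and Learning on Trees with Endogenous Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on an undirected tree choose when to take an irreversible action, and learn from bounded private signals and from their neighbors. Hann-Caruthers, Pan and Tamuz showed that learning fails on trees glued from finitely many line segments. We show that on trees of bounded degree, linear growth is enough to keep some agent's error probability bounded away from zero. This holds for every discount factor and every equilibrium, under a tie-breaking rule that is vacuous for nonatomic beliefs. With binary signals the condition is sharp: within any superlinear growth bound there are trees, discount factors and equilibria for which all agents are almost certain to choose correctly. For binary signals that are not too weak, we find the exact power law relating the error to the growth constant.

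## 1 Introduction

A person who is considering an irreversible purchase can learn something by letting her neighbors go first. Her neighbors have the same option. Whether a society of such people ends up choosing well depends on who observes whom.

Hann-Caruthers, Pan and Tamuz (2024), henceforth HPT, study this question with rational agents who choose when to adopt. On the line, and on any tree made of finitely many line segments, they show that mistakes remain likely however patient the agents are. On regular directed trees, patient agents learn in symmetric equilibria. Their negative result depends on there being only finitely many junctions, and their positive result concerns networks that grow exponentially. We ask how far the negative result extends among undirected trees.

Our measure of size is growth. A tree has *width* at most $w$ if every ball of radius $r$ contains at most $wr$ agents. A road with any number of short side streets has bounded width, although it may have infinitely many junctions.

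We first prove a lower bound. On a tree of bounded degree and width $w$, some agent errs with probability at least a negative power of $w$. This holds for all bounded signals, all discount factors, and all equilibria that satisfy a mild tie-breaking rule.

We then show that, for binary signals, no weaker restriction on growth will do. Given any superlinear bound on the size of balls, we construct finite trees of maximum degree three that respect it, together with discount factors and equilibria, in which *every* agent is correct with probability close to one. The mechanism relies on timing. Agents who expect good information to arrive soon demand more evidence before adopting. A wave of adoptions that passes through such agents is tested against their private signals, and becomes more reliable as it travels.

The two results meet. For symmetric binary signals of precision $q\ge(\sqrt5-1)/2\approx0.62$, the smallest possible error of the worst-off agent is
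$$w^{-\left(1-\frac{\log q}{\log(1-q)}\right)+o(1)}.$$
For weaker signals our two bounds have different exponents.

Finally, we sharpen HPT's theorem on its own terms. On a tree made of $m$ segments, every agent errs with probability at least $e^{-Cm}$, and for binary signals this rate is attained. In HPT's proof the exponent grows factorially in $m$.

### 1.1 Related literature

The model is that of HPT, and we use several of their ideas. These are the study of an agent's behavior when one neighbor never adopts, the observations that on trees adoption is good news and is not spontaneous, and the comparison of the two states by a power inequality. Rare adoptions in period zero at a suitably chosen discount factor appear in their Theorem 4, which builds on Chamley (2004) and requires large degrees. Our construction uses degree three. We know of no earlier result in this model that gives a growth threshold or a sharp rate.

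Chamley and Gale (1994) and Murto and Välimäki (2013) study strategic delay when all actions are public. With an exogenous order of moves, Acemoglu, Dahleh, Lobel and Ozdaglar (2011) obtain learning from bounded signals on random networks in which agents rarely act on their own. Sugano (2026) obtains it on deterministic networks. As in our setting, the difficulty is that those who supply information must also learn. The neighborhoods in these constructions grow without bound. One of our lemmas is a version of the imitation argument that is standard in this literature (see also Mossel, Sly and Tamuz, 2015).

Width is unrelated to treewidth. Up to a constant factor, it is the local density used in the study of graph bandwidth (Chung and Seymour, 1989).

## 2 Model

The agents are the vertices of an undirected tree $G$, which may be finite or infinite and has finite degrees. The state $\theta\in\{H,L\}$ is uniformly distributed. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation conditional on the state.

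Each agent has a *type*, consisting of a private signal and an independent randomization device. Types are conditionally i.i.d. The likelihood ratio $\ell_i$ of agent $i$'s signal in favor of $H$ is not constant, and lies in $[1/\alpha,\alpha]$ for some $\alpha>1$. Signals are *binary* if they are either high or low, and are high with probability $q_\theta$ in state $\theta$, where $0<q_L<q_H<1$.

In each period $t=0,1,2,\dots$, an agent who has not yet adopted sees her neighbors' past actions and decides whether to adopt. If she adopts in period $\tau_i$, she receives $\delta^{\tau_i}$ in state $H$ and $-\delta^{\tau_i}$ in state $L$, where $\delta\in(0,1)$. Never adopting yields zero. Equilibrium means Bayes–Nash equilibrium. Agent $i$'s *error probability* is
$$1-p_i=\tfrac12\mathbb P_H[\tau_i=\infty]+\tfrac12\mathbb P_L[\tau_i<\infty].$$

**Ties.** An adoption in period $t\ge1$ is *spontaneous* if no neighbor adopted in period $t-1$. We call an equilibrium *prompt* if agents whose posterior is exactly $1/2$ do not adopt spontaneously. When private beliefs are nonatomic, every equilibrium is prompt.

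HPT's Proposition 1, which rules out spontaneous adoption on trees, implicitly needs this convention. For example, take two agents with symmetric binary signals. One who has a low signal and sees the other adopt in period zero is indifferent among all adoption times.

**Width.** Let $B(i,r)$ be the set of agents within distance $r$ of $i$. The *width* of $G$ is the supremum of $|B(i,r)|/r$ over agents $i$ and integers $r\ge1$. HPT call a tree *one-dimensional* if
$$M(G)=1+\sum_i\max\{0,\deg(i)-2\}$$
is finite. Such a tree has width at most $M(G)+2$.

**The signal exponent.** Let $\Gamma=\log(1+\alpha)/\log(1+1/\alpha)$. HPT (Appendix G) show that if $x,y\in(0,1)$ satisfy $y\ge x/\alpha$ and $1-y\le\alpha(1-x)$, then $y\ge x^\Gamma$. Hence every event $A$ determined by a single agent's type satisfies
$$\mathbb P_L[A]^\Gamma\le\mathbb P_H[A]\le\mathbb P_L[A]^{\nu}\tag{1}$$
with $\nu=1/\Gamma$. From now on $\nu\in(0,1)$ denotes the largest exponent for which the second inequality holds for all such $A$. For binary signals, concavity of $x^\nu$ gives
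$$\nu=\frac{\log q_H}{\log q_L}.$$

## 3 Results

Our first result is that bounded width prevents society as a whole from learning.

**Theorem 1.** *Fix a signal distribution, a degree bound $\Delta$, and a number $\gamma>\max\{1-\nu,1/2\}$. There is a $c>0$ such that on every undirected tree with degrees at most $\Delta$ and width at most $w$, for every discount factor and in every prompt equilibrium,*
$$\sup_i\,(1-p_i)\ge c\,w^{-\gamma}.$$

The theorem places no limit on the number of junctions. Its conclusion concerns the worst-off agent, whereas HPT's conclusion for one-dimensional trees concerns every agent. The next result shows that it cannot be extended to any superlinear growth bound.

**Theorem 2.** *Fix binary signals, and a function $g$ with $g(r)\ge4r$ and $g(r)/r\to\infty$. There is a $C$ such that for every large enough $w$ there exist a finite undirected tree, a discount factor and a prompt equilibrium with the following properties. Degrees are at most $3$, every ball satisfies $|B(i,r)|\le\min\{wr,g(r)\}$, and every agent has*
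$$1-p_i\le C\,w^{-(1-\nu)}\log w.$$

Let $e_\Delta(w)$ be the infimum of $\sup_i(1-p_i)$ over undirected trees with degrees at most $\Delta$ and width at most $w$, over discount factors, and over prompt equilibria. For binary signals, $\nu\le1/2$ exactly when $q_H^2\ge q_L$. The two theorems therefore give the following.

**Corollary 1.** *For binary signals with $q_H^2\ge q_L$, and for every $\Delta\ge3$,*
$$e_\Delta(w)=w^{-(1-\nu)+o(1)}\qquad\text{as }w\to\infty.$$

Our last result gives the correct dependence on $M(G)$ in HPT's Theorem 2. It needs no assumption on ties or degrees.

**Theorem 3.** *Fix a signal distribution. There is a $C$ such that on every one-dimensional tree, for every discount factor and in every equilibrium, every agent has $1-p_i\ge e^{-CM(G)}$.*

*If signals are binary, there are a $c>0$ and a discount factor such that, for all large $m$, some tree with $M(G)=m$ has an equilibrium in which some agent has $1-p_i\le e^{-cm}$.*

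## 4 Equilibria on trees of bounded width

This section describes the proof of Theorem 1. Suppose that no agent adopts in the low state with probability more than $\varepsilon$. Let $R=1/(1-\delta)$ be the time scale on which agents discount. Every adoption belongs to a wave that moves at unit speed from a *seed*, that is, an agent who adopts in period zero with positive probability.

A seed cannot expect to learn the state in time much shorter than $R$, since she would then wait. The first part of the proof shows that nobody else can expect this either. Good information that reached one agent quickly would travel on to a seed, provided we choose a route that few other waves join.

It follows that, for a time of order $R$, everyone accepts moderately strong evidence without consulting her own signal. During this time waves have bounded likelihood ratios. They also cover a distance of order $R$, and a tree of width $w$ has room for only $O(w)$ disjoint paths of that length within reach of a given agent. So the waves heading toward her have total probability $O(w\varepsilon)$ in both states.

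These waves must reach her with probability at most about $\varepsilon$ in the low state. A typical wave must therefore survive the rest of the journey with probability about $1/w$ in that state. Inequality (1) is preserved under products, so the wave survives with probability at most about $w^{-\nu}$ in the high state. But in the high state some wave must arrive with probability of order one. This gives $w\varepsilon\cdot w^{-\nu}\gtrsim1$.

This calculation ignores agents who adopt only after seeing two waves. Controlling them is the reason for the restriction $\gamma>1/2$.

## 5 Equilibria on slowly growing trees

The trees of Theorem 2 consist of a core with about $w$ long legs attached. The only seeds are the tips of the legs. They are so far from the core that, with a high signal, they are indifferent between adopting and waiting to hear from the other legs.

Consider a wave moving from a tip toward the core. An agent who receives it can adopt, or can wait for news from the other legs. The closer she is to the core, the sooner that news will come, and the more evidence she requires to adopt now. From time to time this rising requirement catches up with the evidence carried by the wave. The agent at that position passes the wave on only if her own signal is high.

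A wave that reaches the core has thus been confirmed by a number of high signals of order $\log w$. We choose parameters so that one such wave outweighs the silence of all the other legs, and so spreads to everyone. In the high state some leg is very likely to produce one. In the low state this is unlikely, and false waves die in the legs where they began. Since each tip rarely starts a wave, even the agents in the legs rarely err.

## 6 Conclusion

On undirected trees of bounded degree, with binary signals and prompt equilibria, linear growth is the boundary between networks on which someone must err and networks on which everyone can learn. The equilibria that cross this boundary use the option to wait as a way of testing evidence.

Our bounds leave a gap when $q_H^2<q_L$: the exponent then lies between $1-\nu$ and $1/2$. Our construction also uses binary signals, and a different finite tree for each target error. We have not shown that it extends to general signals or to a single infinite tree.

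## References

D. Acemoglu, M. A. Dahleh, I. Lobel and A. Ozdaglar. Bayesian learning in social networks. *Review of Economic Studies*, 78(4):1201–1236, 2011.

C. Chamley. Delays and equilibria with large and small information in social learning. *European Economic Review*, 48(3):477–501, 2004.

C. Chamley and D. Gale. Information revelation and strategic delay in a model of investment. *Econometrica*, 62(5):1065–1085, 1994.

F. R. K. Chung and P. D. Seymour. Graphs with small bandwidth and cutwidth. *Discrete Mathematics*, 75:113–119, 1989.

W. Hann-Caruthers, M. Pan and O. Tamuz. Network and timing effects in social learning. arXiv:2412.07061, 2024.

E. Mossel, A. Sly and O. Tamuz. Strategic learning and the topology of social networks. *Econometrica*, 83(5):1755–1794, 2015.

P. Murto and J. Välimäki. Delay and information aggregation in stopping games with private information. *Journal of Economic Theory*, 148(6):2404–2435, 2013.

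T. Sugano. Social learning on deterministic networks. arXiv:2612.21919, 2026.

## Appendix A. Preliminary observations

Write $\mathrm{LR}(E)=\mathbb P_H[E]/\mathbb P_L[E]$. An agent is *silent* as long as she has not adopted. For neighbors $i,j$, the *branch* $G_{ij}$ is the set of agents on $i$'s side of their edge. The *message* $T_{ij}$ is the time at which $i$ would adopt if $j$ never adopted and everyone else kept their strategies. It depends only on the types in $G_{ij}$.

Until $j$ adopts, play in $G_{ij}$ is the same as if she never will. Hence $\min\{\tau_i,\tau_j\}=\min\{T_{ij},T_{ji}\}$. Moreover, $j$ faces a stopping problem in which each neighbor $i$ adopts at time $T_{ij}$. These messages and her own type are conditionally independent.

When the tree is rooted, $|u|$ is the distance from $u$ to the root, $T_u$ is $u$'s message to her parent, and $G_u$ consists of $u$ and her descendants.

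The next two lemmas are essentially in Appendix E of HPT. We prove the forms that we need.

**Lemma 1.** *In every equilibrium, the following hold for every $t$.*

*(a) Each event $\{T_{ij}\ge t\}$ has positive probability and likelihood ratio at most $1$.*

*(b) Let $J$ be a set of neighbors of $i$. Let $E$ be an event determined by $i$'s type and by what the messages from her other neighbors show before period $t$. Suppose that on $E$ she adopts in period $t$ if the agents in $J$ have been silent. Then $\mathbb P_H[E]\ge\mathbb P_L[E]$. In particular,*
$$\mathbb P_H[T_{ij}=t]\ge\mathbb P_L[T_{ij}=t].\tag{2}$$

*Proof.* Assume (b) for all periods before $t$. For $D=\{\ell_i<1\}$ it gives
$$\mathbb P_L[D\cap\{T_{ij}<t\}]\le\mathbb P_H[D]<\mathbb P_L[D].$$
So $\{T_{ij}\ge t\}$ has positive probability in state $L$. It depends on finitely many types, so the same is true in state $H$. Summing (2) over earlier periods completes (a).

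An agent adopts only when her posterior is at least $1/2$. So the intersection of $E$ with the silence of $J$ is at least as likely in state $H$ as in state $L$. Conditional independence and (a) now give (b). ∎

**Lemma 2.** *Consider an agent whose incoming messages satisfy (2). Suppose that waiting is optimal in period $t-1$, and that no neighbor adopts in that period. Then waiting is optimal in period $t$. Adopting is not optimal, unless her posterior is exactly $1/2$.*

*Proof.* This is clear if her posterior odds $\lambda$ in period $t$ are at most $1$. Suppose that $\lambda>1$ and that adopting is optimal. Then
$$\lambda\,\mathbb E_H[\delta^t-\delta^\sigma]\ge\mathbb E_L[\delta^t-\delta^\sigma]$$
for every continuation rule $\sigma\ge t$, where expectations are conditional on her history.

Had some neighbors adopted in period $t-1$, her odds would be at least $\lambda$, by (2). Her continuation rules would depend on a subset of the same messages, with the same conditional laws. So adopting in period $t$ would again be optimal. The value of waiting in period $t-1$ is therefore positive, and equals $\delta$ times the value of adopting in period $t-1$. This contradicts the optimality of waiting. ∎

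Thus in a prompt equilibrium there is almost surely no spontaneous adoption. By Lemma 1(a), the same holds in the play that defines a message. In particular, $T_{ij}=t$ requires a period zero adoption by an agent of $G_{ij}$ at distance $t$ from $i$.

## Appendix B. Proof of Theorem 1

### B.1 Setup

We may assume that $\gamma<1$. Put $\xi=1/\gamma-1$, so that $0<\xi<1$ and $\xi/(1+\xi)<\nu$. If the theorem fails, there is a sequence of trees, discount factors, prompt equilibria and numbers $\varepsilon>0$ such that
$$\mathbb P_L[\tau_i<\infty]\le\varepsilon\ \text{ for all }i,\qquad w\,\varepsilon^{1+\xi}\to0.\tag{3}$$
Asymptotic notation refers to this sequence and is uniform over agents. We have $\varepsilon\to0$, and eventually $w\le\varepsilon^{-2}$. Every message satisfies
$$\mathbb P_L[T_{ij}<\infty]\le2\varepsilon.\tag{4}$$

Let $R=1/(1-\delta)$, and define
$$V_i=\mathbb E_H[\delta^{\tau_i}],\qquad F_i=\min_jT_{ji},\qquad h_i=\mathbb E_H[\delta^{F_i}].$$
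An agent can act on her signal alone, so $V_i\ge d_0:=\mathbb P_H[\ell_i>1]-\mathbb P_L[\ell_i>1]>0$. With $C_0=\log(2/d_0)$ it follows that
$$\mathbb P_H[\tau_i\le C_0R]\ge d_0/2.\tag{5}$$
If $R$ stayed bounded along a subsequence, this event would depend on boundedly many types, contradicting (3). So $R\to\infty$.

Since adoption is not spontaneous, $V_i\le h_i+\alpha\varepsilon$. Since $i$ can adopt at time $F_i+1$, we have $V_i\ge\delta h_i-2\Delta\varepsilon$. Hence $V_i=h_i+o(1)$.

Consider a history at which $i$ has not adopted before period $t$. Let $\lambda$ be the product of $\ell_i$ and the likelihood ratios $\mathrm{LR}(T_{ji}=t_j)$ of the adoptions she has seen. Let $F\ge F_i$ be the minimum of the messages from her remaining neighbors. The payoff of a continuation rule $\sigma$ is proportional to
$$\lambda\,\mathbb E_H[\delta^\sigma;F\ge t]-\mathbb E_L[\delta^\sigma;F\ge t].$$
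If she waits in equilibrium, then she adopts only after $F$. So $\lambda\,\mathbb E_H[(\delta^t-\delta^F)^+]\le1$, and therefore
$$\text{waiting implies}\quad\lambda(\delta^t-h_i)\le1.\tag{6}$$
Comparing immediate adoption with the rule $\sigma=F+1$, and using (4),
$$\text{adopting implies}\quad\lambda\big(1-\delta\,\mathbb E_H[\delta^F]\big)\ge\delta^t(1-2\Delta\varepsilon).\tag{7}$$
Taking $t=0$ in (7) shows that
$$h_i\le1-1/\alpha+o(1)\quad\text{for every seed }i.\tag{8}$$

### B.2 Early waves carry bounded evidence

**Lemma 3.** *Let $\beta\in(0,1)$ and $K=\alpha(2\alpha/\beta)^\Delta$. If $h_u\le1-\beta$ for all $u\in G_{ij}$, then $\mathbb P_H[T_{ij}=t]\le K\,\mathbb P_L[T_{ij}=t]$ for all $t\le\beta R/2$.*

*Proof.* We use induction on $t$, the case $t=0$ being clear. Call an adoption by a neighbor $u\ne j$ at time $t'$ *strong* if $\mathrm{LR}(T_{ui}=t')>2\alpha/\beta$. Since $\delta^t-h_i\ge\beta/2$, (2) and (6) show that, up to period $t$, agent $i$ adopts as soon as she sees a strong adoption.

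The part of $\{T_{ij}=t\}$ on which she has seen no strong adoption has likelihood ratio at most $K$. On the remaining part, a strong adoption occurred in period $t-1$.

Let $u_1,u_2,\dots$ be the neighbors other than $j$ for whom period $t-1$ is strong. Split the remaining part according to the first $u_k$ who adopts in that period. The $k$th piece is $\{T_{u_ki}=t-1\}\cap A_k$. Here $A_k$ is the event that $i$ does not adopt before $t$ when $j$ and $u_k$ are silent, and that none of $u_1,\dots,u_{k-1}$ adopts in period $t-1$. It is conditionally independent of $T_{u_ki}$.

The complement of $A_k$ is a disjoint union of events to which Lemma 1(b) applies, with $J=\{j,u_k\}$. So $\mathbb P_H[A_k]\le\mathbb P_L[A_k]$. By induction, each piece has likelihood ratio at most $K$. ∎

The next three lemmas show that the hypothesis of Lemma 3 holds on the whole tree. The first bounds the information lost along a path.

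**Lemma 4.** *Let $i_0,\dots,i_n$ be a path with $\delta^n\ge1/2$, and let $t_0\in\{1,2,\dots,\infty\}$. Define*
$$H_k=\mathbb E_H\Big[\min\big\{1,\max\{\delta^{\tau_{i_k}-k},\delta^{t_0}\}\big\}\Big],$$
$$\Sigma=\varepsilon+\sum_{0<m<n}\Big(\mathbb P_L[\tau_{i_m}=0]+\sum_u\mathbb P_L[T_{ui_m}<t_0+m]\Big),$$
*where $u$ ranges over the neighbors of $i_m$ that are off the path. Then $H_n\ge H_0-2\Sigma$.*

*Proof.* Write $\tau_k$ for $\tau_{i_k}$, and let $D_k=\{\tau_k<t_0+k,\ \tau_{k+1}>\tau_k+1\}$. Off $D_k$, the integrand of $H_{k+1}$ is at least that of $H_k$. On $D_k$, agent $i_{k+1}$ could have adopted in period $\tau_k+1$ and chose not to. By optimality,
$$H_k-H_{k+1}\le\delta^{-k-1}\,\mathbb E_H[\delta^{\tau_k+1}-\delta^{\tau_{k+1}};D_k]\le2\,\mathbb P_L[D_k].$$

When $D_k$ occurs, let $m\le k$ be the least index such that $\tau_m,\dots,\tau_k$ increase in steps of exactly one. Distinct values of $k$ give distinct values of $m$, and $\tau_m<t_0+m$. If $m=0$, then $i_0$ adopts. If $m>0$, then neither path neighbor of $i_m$ adopts in period $\tau_m-1$. In that case either $\tau_m=0$, or $T_{ui_m}=\tau_m-1$ for some $u$ off the path. Hence $\sum_k\mathbb P_L[D_k]\le\Sigma$. ∎

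Let $\rho_u=\mathbb P_L[\tau_u=0]$. The *seed mass* of a set of agents is the sum of $\rho_u$ over that set.

**Lemma 5.** *Let $n=o(R)$. Eventually, every branch $G_{ij}$ contained in $B(i,n)$ has seed mass less than $\sqrt\varepsilon$.*

*Proof.* Otherwise, along a subsequence, take a minimal branch that violates the claim, and root the tree at $j$. Its seed mass $\mu$ satisfies $\sqrt\varepsilon\le\mu\le\Delta\sqrt\varepsilon$. For $u$ in the branch, $T_u<\infty$ requires a period zero adoption in $G_u$.

*A common threshold.* Apply Lemma 4 with $t_0=\infty$ to the path between any two agents of the branch. At most one side branch of this path leaves $G_{ij}$, so $\Sigma\le3\varepsilon+\mu$. Hence the numbers $V_u$, and so the numbers $h_u$, agree up to $o(1)$ throughout the branch. By (8) they are at most $1-1/\alpha+o(1)$. Let
$$\Theta=\max_{u\in G_{ij}}(\delta^n-h_u)^{-1}\in[1,\alpha+o(1)],\qquad Q=\mathbb P_H-\Theta\,\mathbb P_L.$$
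We record two facts about an agent $u$ of the branch whose parent is silent.

(i) By period $n$ she has seen all finite messages from her children. By (6) and Lemma 1(a), $Q(E)\le0$ for every $E\subseteq\{T_u=\infty\}$ that is determined by her type and these messages.

(ii) In (7) we have $\mathbb E_H[\delta^F]\ge h_u-\alpha\mu$. So she adopts in period $0$ or $1$ only if $\lambda\ge\Theta-o(1)$.

*Accounting.* Let $A_u$ be the event that $\tau_u=0$ or that $T_v<\infty$ for some child $v$. It contains $\{T_u<\infty\}$. By (i),
$$Q(T_u<\infty)=Q(A_u)+g_u,\qquad g_u:=-Q(A_u\cap\{T_u=\infty\})\ge0.$$
The event $A_u$ is a union of conditionally independent events. Bound $\mathbb P_L[A_u]$ from above by the union bound, and $\mathbb P_H[A_u]$ from below by the second Bonferroni inequality. Summed over $u$, the pairwise terms are at most $\alpha^2\mu^2$, because each pair of seeds is counted only at its nearest common ancestor. Therefore
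$$Q(T_i<\infty)\ge\sum_{u\in G_{ij}}\big(Q(\tau_u=0)+g_u\big)-\alpha^2\mu^2.\tag{9}$$

*Each seed contributes.* By (ii), $Q(\tau_v=0)\ge-o(1)\rho_v$ for all $v$. Fix $a\in(0,1/2)$ such that $\mathbb P_L[\ell_u\le1-2a]\ge a$. Let $v\ne i$ be a seed, with parent $u$. If $\mathrm{LR}(\tau_v=0)\ge(1+a)\Theta$, then $Q(\tau_v=0)\ge a\rho_v$.

Otherwise, consider the event that $\tau_v=0$, that $\ell_u\le1-2a$, and that the messages of $u$'s other children are infinite. On this event $u$ does not adopt in period $0$. In period $1$ she has $\lambda\le(1-a)\Theta$, so by (ii) she waits, and then $T_u=\infty$. The event contributes at least $a^2(1-\mu)\rho_v$ to $g_u$. These events are disjoint for different children of $u$.

Since $\rho_i\le\varepsilon=o(\mu)$, inequality (9) gives $\mathbb P_H[T_i<\infty]\ge(a^2-o(1))\sqrt\varepsilon$. But a finite $T_i$ is at most $n$. So Lemma 3 with $\beta=1/(2\alpha)$, together with (4), gives $\mathbb P_H[T_i<\infty]=O(\varepsilon)$. This is a contradiction. ∎

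**Lemma 6.** *There is a $\beta>0$ such that eventually $h_i\le1-\beta$ for all $i$.*

*Proof.* Otherwise, along a subsequence, there is an agent $i$ with $V_i\to1$. Root the tree at $i$, and put
$$\phi=\max\{\sqrt{1-V_i},\ \varepsilon^{1/4},\ 1/R\},\qquad t_0=\lceil\phi R\rceil,\qquad n=64t_0=o(R).$$
For a path starting at $i$, the quantities in Lemma 4 satisfy
$$1-H_0\le\phi^2,\qquad 1-H_k\ge\tfrac\phi2\,\mathbb P_H[\tau_{i_k}\ge t_0+k].\tag{10}$$
It suffices to find a path of length at most $n$ from $i$ to a seed, with $\Sigma=O(\sqrt\varepsilon)$. Indeed, by Lemma 4 and (10), this seed adopts before period $t_0+n$ with probability $1-O(\phi)$ in state $H$. This contradicts (8).

Call $v$ *active* if $G_v$ contains a seed at distance at most $t_0+2|v|$ from $i$. The root is active, by (10) with $k=0$. An off-path neighbor contributes to $\Sigma$ only if she is active, and she then contributes at most $2\varepsilon$. Define the *size* of $v$ to be $|G_v\cap B(i,n)|$, and let $b=\lceil\varepsilon^{-1/2}\rceil$.

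We build the path in at most five stages, starting from $v_0=i$. Given an active $v_s$, consider the route from $v_s$ to a nearest seed in $G_{v_s}$. List the active children that branch off this route before its end, in order of distance from $i$.

- If there are fewer than $b$, follow the route to the seed and stop.
- Otherwise, let $v_{s+1}$ be the one of smallest size among the first $b$, and walk to her.

Each stage passes no seed and leaves at most $b+\Delta$ active agents to the side. So it adds $O(\sqrt\varepsilon)$ to $\Sigma$. Also $|v_{s+1}|\le t_0+2|v_s|$, and the same bound holds for the seed at which we may stop. Thus the five stages stay within distance $31t_0$ of $i$.

Suppose that we reach $v_5$. Each stage divides the size by at least $b$, so the size of $v_5$ is at most $wn/b^5\le n\sqrt\varepsilon<n/2$. Since $|v_5|<n/2$, the branch $G_{v_5}$ cannot reach distance $n$ from $i$. By Lemma 5 its seed mass is less than $\sqrt\varepsilon$. Walking on to any seed in it adds at most $\sqrt\varepsilon$ to $\Sigma$. ∎

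### B.3 The cost of strengthening a wave

*Proof of Theorem 1.* Take $\beta$ from Lemma 6 and $K$ from Lemma 3. Choose $\zeta\in(0,1)$ small enough that
$$\kappa:=1+\xi-\frac{\xi}{\nu(1-\zeta)}\in(0,1).$$
Put
$$\eta=\frac1{2\alpha},\qquad m=\min\Big\{\frac{\zeta\eta}2,\frac{d_0}4\Big\},\qquad\Lambda=\frac{\min\{\kappa,m\}}{8\Delta\varepsilon}.$$
Eventually $\Lambda\ge K$.

Let $t^*$ be the first time for which some agent $i$ has $\mathbb P_H[F_i\le t^*]\ge m$. By (5) and the absence of spontaneous adoption, $t^*\le C_0R$. Root the tree at such an $i$. By (4), the probabilities $\mathbb P_L[T_u<\infty]$ for $0<|u|\le t^*+1$ sum to at most $2\varepsilon w(C_0R+1)$. So there is a period $s\le\beta R/2$ with
$$\sum_{0<|u|\le t^*+1}\mathbb P_L[T_u=s]=O(w\varepsilon).\tag{11}$$
We follow the waves that are in motion in period $s$.

**Tracked events.** The *strength* of an event $\omega$ is $\lambda(\omega)=\max\{K,\mathrm{LR}(\omega)\}$. Null events are ignored. For each $u\ne i$ we partition $\{T_u\le t^*+1-|u|\}$ into three kinds of events, all determined by the types in $G_u$:

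- an *old* event, on which $T_u<s$;
- finitely many *tracked* events of strength at most $\Lambda$, on each of which $T_u$ is a constant that is at least $s$;
- a remainder $Z_u$.

The old event has strength $K$, by Lemma 3. The tracked events are defined from those of $u$'s children, which we order arbitrarily.

For a child $v$ and a time $t$, consider the types of $u$ that adopt in period $t+1$ when $v$ adopts in period $t$ and all other neighbors are silent. Call $(v,t)$ *passable* if these types have probability at least $\eta$ in state $H$.

For a tracked event $\omega\subseteq\{T_v=t\}$, let $A_\omega$ be the event that $T_v=t$ would lead to $T_u=t+1$, and that in addition:

- if $(v,t)$ is passable, no child $v'$ preceding $v$ has $T_{v'}=t$ with $(v',t)$ passable;
- if $(v,t)$ is not passable, no other child adopts by period $t$.

The event $A_\omega$ depends only on $u$'s type and on the other children's messages through period $t$. So it is conditionally independent of $\omega$. The events $\omega\cap A_\omega$ are disjoint.

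The tracked events of $u$ are those $\omega\cap A_\omega$ that have strength at most $\Lambda$, together with $\{T_u=s\}$ if $s\le t^*+1-|u|$. The latter has strength $K$. Define
$$\Psi_u=\sum_{\omega\text{ tracked at }u}\mathbb P_H[\omega]\,\lambda(\omega)^\xi+\Lambda^\xi\,\mathbb P_H[Z_u].$$
We claim that
$$\Psi_u\le K^{1+\xi}\,\mathbb P_L[T_u=s]+\sum_{v\text{ child of }u}\Psi_v.\tag{12}$$

**A single wave.** Fix a tracked event $\omega\subseteq\{T_v=t\}$ of a child. Let $y=\mathbb P_H[A_\omega]$ and $x=\mathbb P_L[A_\omega]$. Whether $\omega\cap A_\omega$ is tracked or lies in $Z_u$, it contributes at most $\mathbb P_H[\omega]\lambda(\omega)^\xi\cdot y\max\{1,y/x\}^\xi$ to $\Psi_u$. We show that
$$y\max\{1,y/x\}^\xi\le1-\tfrac\kappa2(1-y).\tag{13}$$

If $(v,t)$ is not passable, then $y<\eta$ and $y\le\alpha x$. The left side is then at most $1/2$, and (13) holds.

Suppose that $(v,t)$ is passable. Since $t<t^*$, in state $H$ all the other children are silent through period $t$ with probability at least $1-m$. This has two consequences. First, $y\ge\eta/2\ge m/\zeta$. Second, by (2), every realization of their messages through period $t$ is at least $1-m$ times as likely in state $H$ as in state $L$.

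Condition on this realization, apply (1) to $u$'s type, and use Jensen's inequality. This gives $1-y\ge(1-m)(1-x^\nu)$. Hence
$$x^\nu\ge\frac{y-m}{1-m}=\exp\Big(-\int_y^1\frac{dr}{r-m}\Big)\ge y^{1/(1-\zeta)}.$$
So the left side of (13) is at most $y^\kappa\le1-\kappa(1-y)$.

**Two waves.** The part of $Z_u$ that lies in $\bigcup_vZ_v$ contributes at most $\Lambda^\xi\sum_v\mathbb P_H[Z_v]$. It remains to consider outcomes in $Z_u$ that lie in no $Z_v$ and in no $\omega\cap A_\omega$.

In such an outcome $T_u=t+1>s$ for some $t$, and some child adopts in period $t$. Every child $v$ who adopts in that period is in a tracked event, and $(v,t)$ is not passable. Moreover, at least two children have adopted by period $t$. Among the tracked events of the children who have adopted by then, choose one of greatest strength. Call it $\omega\subseteq\{T_v=t_\omega\}$, and charge the outcome to it.

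Some other child is then in an old or tracked event of strength at most $\lambda(\omega)$. By (4), for each child this has probability at most $2\varepsilon\lambda(\omega)$ in state $H$. We claim that the outcomes charged to $\omega$ have probability at most
$$\mathbb P_H[\omega]\,(1-y)\cdot4\Delta\varepsilon\lambda(\omega)\tag{14}$$
in state $H$, where again $y=\mathbb P_H[A_\omega]$.

If $(v,t_\omega)$ is not passable, this follows from $1-y\ge1/2$. If it is passable, then $t_\omega<t$, so $u$ did not adopt by period $t_\omega+1$. Given $\omega$, this has probability at most $1-y$, and is determined by her type and the messages through period $t_\omega$. Another child, silent until then, must later adopt in a tracked event of strength at most $\lambda(\omega)$. The conditional probability of this is at most $2\Delta\varepsilon\lambda(\omega)/(1-m)$. This proves (14).

Since $\xi<1$ and $\lambda(\omega)\le\Lambda$, we have $\Lambda^\xi\lambda(\omega)\le\Lambda\,\lambda(\omega)^\xi$. Also $4\Delta\varepsilon\Lambda\le\kappa/2$. So the outcomes charged to $\omega$ contribute at most $\mathbb P_H[\omega]\lambda(\omega)^\xi\cdot\frac\kappa2(1-y)$ to $\Psi_u$. Together with (13), this proves (12).

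**The contradiction.** Iterating (12) and using (11) gives $\sum_{|u|=1}\Psi_u=O(w\varepsilon)$. By (4), the old and tracked events of any one agent have total probability at most $2\varepsilon\Lambda$ in state $H$. Therefore
$$m\le\sum_{|u|=1}\mathbb P_H[T_u\le t^*]\le2\Delta\varepsilon\Lambda+\Lambda^{-\xi}\,O(w\varepsilon)\le\frac m4+O(w\varepsilon^{1+\xi}).$$
This contradicts (3). ∎

## Appendix C. Proof of Theorem 2

**Parameters.** The two signals have likelihood ratios $\ell_+=q_H/q_L$ and $\ell_-=(1-q_H)/(1-q_L)$. Let $N$ be the largest integer with $2q_L^{-N}+1\le w$, and let $k$ be the power of two in $[q_L^{-N},2q_L^{-N})$. For $\rho\in[0,1]$, put
$$s_\theta=\rho\,q_\theta^N,\qquad z=\Big(\frac{1-s_H}{1-s_L}\Big)^{k-1}.$$
We have $z=1$ at $\rho=0$, and
$$\log(1/z)\ge(k-1)(s_H-s_L)\ge\rho(\ell_+^N-1)/2.$$
So for large $w$ we can fix $\rho=O(N\ell_+^{-N})$ such that
$$\ell_-\,\ell_+^N\,z=\sqrt{\ell_+}.\tag{15}$$
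For large $w$ we also have $1/z>\ell_+$ and $(1-\rho)\sqrt{\ell_+}>1$.

**The tree.** Take a complete binary tree with $k$ leaves, and replace each edge by a path of length $D$. Extend each leaf into a *leg* of agents numbered $0,\dots,n$. Agent $n$ is the original leaf, and agent $0$ is the *tip*. Agent $j-1$ is the *outer* neighbor of agent $j$, and $j$'s neighbor toward the binary tree is her *inner* neighbor. Agents who are in no leg form the *core*.

The tree has $k$ leaves, so every ball satisfies $|B(i,r)|\le(k+1)r\le wr$. If $r<D/2$, the ball contains at most one agent of degree three, so $|B(i,r)|\le4r$. Fix $D$ such that $g(r)\ge(k+1)r$ for all $r\ge D/2$. The growth bounds then hold for every $n$.

**The strategies.** We will designate $N-1$ of the positions $1,\dots,n$ as *screeners*, the same in each leg.

- A tip with a high signal adopts in period $0$ with probability $\rho$.
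- A screener with a low signal ignores her outer neighbor.
- Apart from this, every agent adopts one period after a neighbor first adopts, and at no other time.

A leg *succeeds* if its tip adopts in period $0$ and all its screeners have high signals. Conditional on $\theta$, legs succeed independently with probability $s_\theta$, wherever the screeners are placed.

If some leg succeeds, everyone adopts. If none does, an agent can adopt only if the tip of her own leg adopts in period $0$. Hence every agent has
$$\mathbb P_H[\tau_i=\infty]\le(1-s_H)^k\le z,\qquad\mathbb P_L[\tau_i<\infty]\le\rho+ks_L\le3\rho.$$
Both are $O(N\ell_+^{-N})$. Since $\ell_+^{-N}=q_L^{N(1-\nu)}$, this is $O(w^{-(1-\nu)}\log w)$. It remains to choose $n$, $\delta$ and the screeners so that the profile is an equilibrium.

**Thresholds.** Any pattern of successes and failures that includes at least one success has likelihood ratio at least
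$$\ell_+^Nz=\sqrt{\ell_+}/\ell_->1.\tag{16}$$
A message from an outer neighbor, when finite, reveals only high signals. So all messages satisfy (2), and Lemma 2 applies.

Fix a leg. Let $Y$ be the distance from its agent $n$ to the nearest agent $n$ of another successful leg, with $Y=\infty$ if there is none. The conditional laws of $Y$ do not depend on $n$, on $\delta$, or on the positions of the screeners, and $\mathrm{LR}(Y=\infty)=z$. If agent $j$ waits for her inner neighbor and then follows her, she adopts in period $2n-j+Y$. Define
$$\Theta(x)=\frac{1-\delta^x\,\mathbb E_L[\delta^Y]}{1-\delta^x\,\mathbb E_H[\delta^Y]}.$$
At odds $\lambda$, adopting now is at least as good as adopting $x+Y$ periods later if and only if $\lambda\ge\Theta(x)$. By (16), $\Theta$ is decreasing in $x$.

As $\delta$ goes from $0$ to $1$, $\Theta(2n)$ goes from $1$ to $1/z$. Choose $\delta$ such that $\Theta(2n)=\ell_+$. As $n\to\infty$, we have $\delta\to1$ and $\delta^{2n}\to b$, where $b\in(0,1)$ solves
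$$b\,\big(\ell_+\mathbb P_H[Y<\infty]-\mathbb P_L[Y<\infty]\big)=\ell_+-1.\tag{17}$$
Also $\Theta(x)\to1/z$ for each fixed $x$, and $\Theta(x)/\Theta(x+2)\to1$ uniformly in $x\ge0$.

Write $\Theta_j=\Theta(2(n-j))$. By (15), for large $n$,
$$\Theta_j\le\ell_+\Theta_{j-1}\ \text{ and }\ \Theta_j<\ell_-\ell_+^N\ \text{ for all }j\ge1,\qquad\Theta_j>\ell_-\ell_+^{N-1}\ \text{ for }j>n-N.\tag{18}$$

**The screeners.** Let $\Lambda_0=\ell_+$. For $j=1,\dots,n$, make $j$ a screener if $\ell_-\Lambda_{j-1}<\Theta_j$, and in that case put $\Lambda_j=\ell_+\Lambda_{j-1}$. Otherwise put $\Lambda_j=\Lambda_{j-1}$. Then $\Lambda_j$ is the likelihood ratio of a wave leaving agent $j$ toward the core.

The last two inequalities in (18) give $\Lambda_n=\ell_+^N$, so there are exactly $N-1$ screeners. The first gives, by induction, $\ell_+\Lambda_{j-1}\ge\Lambda_j\ge\Theta_j$.

**Optimality.** There are four kinds of history.

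1. *A core agent has seen an adoption, or a leg agent has seen her inner neighbor adopt.* The silence of an outer neighbor has likelihood ratio at least $1-\rho$. By (16), her odds stay at least $(1-\rho)\sqrt{\ell_+}>1$, whatever she sees later. So adopting at once is optimal.

2. *Agent $j\ge1$ sees her outer neighbor adopt in period $j-1$, or $j$ is a tip in period $0$.* Her inner neighbor cannot have adopted yet. By Lemma 2 and case 1, one of two plans is optimal: adopt now, or follow the inner neighbor. The threshold between them is $\Theta_j$. A tip with a high signal is indifferent, and a tip with a low signal waits. For $j\ge1$, a high signal gives odds $\ell_+\Lambda_{j-1}\ge\Theta_j$. A low signal gives odds $\ell_-\Lambda_{j-1}$, which are below $\Theta_j$ exactly for screeners.

3. *An agent other than a tip is in period $0$.* With a low signal, waiting is optimal. For leg agent $j$ with a high signal, following her inner neighbor is at least as good as adopting, since $\Theta(2n-j)\ge\Theta(2n)=\ell_+$. For a core agent with a high signal, scale payoffs so that adopting yields $\ell_+-1$. Let $S$ be the event that some leg succeeds. As $n\to\infty$, her payoff from following the first neighbor to adopt tends to $\sqrt b\,(\ell_+\mathbb P_H[S]-\mathbb P_L[S])$. By (16) and (17) this is at least $(\ell_+-1)/\sqrt b$. So for large $n$ she prefers to wait.

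4. *The agent waited in the previous period and saw no new adoption.* Waiting is optimal by Lemma 2.

Thus for large $n$ the profile is an equilibrium. It has no spontaneous adoption, so it is prompt. ∎

## Appendix D. Proof of Theorem 3

**The lower bound.** Root the tree at $i$, put $T_i=\tau_i$, and fix $t$. Define
$$x_u=\mathbb P_H[T_u>t-|u|],\qquad y_u=\mathbb P_L[T_u>t-|u|].$$
Let $c_u$ be the largest number in $[0,1/(\alpha\Gamma)]$ with $x_u\ge c_uy_u^\Gamma$. If $|u|>t$, then $c_u=1/(\alpha\Gamma)$. By (1), the same holds if $u$ has no children.

Suppose that $u$ has one child $v$. Split the event $\{T_u>t-|u|\}$ according to whether $T_v>t-|v|$. This gives
$$x_u=x_v\,\mathbb P_H[A]+b_H,\qquad y_u=y_v\,\mathbb P_L[A]+b_L,$$
where $A$ is determined by $u$'s type, and $b_H\ge b_L/\alpha$ by (2). By the mean value theorem and (1),
$$c_vy_u^\Gamma\le c_v\big(y_v\,\mathbb P_L[A]\big)^\Gamma+c_v\Gamma b_L\le x_u.$$
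So $c_u\ge c_v$, and nothing is lost along a segment.

Suppose that $u$ has $d\ge2$ children. Split the event according to the set $J$ of children $v$ with $T_v>t-|v|$. Some piece $E$ has $\mathbb P_L[E]\ge2^{-d}y_u$. By (2), and since $\mathbb P_L[E]\le\prod_{v\in J}y_v$,
$$x_u\ge\mathbb P_H[E]\ge\frac{\mathbb P_L[E]}{\alpha}\prod_{v\in J}c_vy_v^{\Gamma-1}\ge\frac{\mathbb P_L[E]^\Gamma}{\alpha}\prod_{v\in J}c_v.$$
So $c_u\ge\alpha^{-1}2^{-d\Gamma}\prod_vc_v$, where the product is over all children.

The agents with at least two children have at most $2M(G)$ children in total. Hence $c_i\ge e^{-C'M(G)}$, where $C'$ depends only on $\alpha$. Letting $t\to\infty$ gives
$$\mathbb P_H[\tau_i=\infty]\ge e^{-C'M(G)}\,\mathbb P_L[\tau_i=\infty]^\Gamma.$$
If $\mathbb P_L[\tau_i=\infty]\le1/2$, then $1-p_i\ge1/4$. Otherwise $1-p_i\ge2^{-\Gamma-1}e^{-C'M(G)}$.

**The example.** A star with $m+1$ leaves has $M(G)=m$. Choose $\delta$ with $\delta^2\ell_+<\ell_+-1<\delta\ell_+$. Leaves with high signals adopt in period $0$. The center adopts in period $1$ if her posterior then exceeds $1/2$, and otherwise never adopts. Leaves with low signals wait while the center is silent, and best respond if she adopts.

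With a high signal, adopting in period $0$ yields $\ell_+-1$, on the scale used above. A leaf who waits learns nothing before period $2$, and from then on can earn at most $\delta^2\ell_+$. So she adopts at once. The center's payoff from waiting tends to $\delta\ell_+$ as $m\to\infty$, so for large $m$ she waits. An agent with a low signal has a posterior below $1/2$ until she sees an adoption.

The profile is therefore an equilibrium. The center decides optimally on the basis of $m+2$ independent signals, so by Hoeffding's inequality her error probability is at most $e^{-cm}$. ∎
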